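\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{The Width Threshold for Connected Sublevel Sets in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Leaky-ReLU networks with scalar output and at least two hidden layers of equal width. We show that the width needed to make all sublevel sets of the loss connected, for every convex loss and every set of $N$ distinct samples, is $N-\log_2N+O(1)$, uniformly in the depth. The best previous sufficient width was $N+1$. Below the threshold, a single dataset produces bad local valleys at every depth, which answers a question of Nguyen (2019) in the negative. We also extend the one-wide-layer theorem to any position of the wide layer and to ReLU, ELU, sigmoid and tanh.
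\end{abstract}

\section{Introduction}
Wide neural networks have simple loss landscapes. \citet{N19} proved that on $N$ distinct samples every sublevel set of the loss is connected if the first hidden layer has $2N$ neurons, the later widths strictly decrease, and the activation is a suitable bijection of $\RR$ such as Leaky-ReLU. \citet{N21} lowered $2N$ to $N+1$ and showed that this is optimal for one hidden layer without output bias. That example needs $N$ output neurons, so it says little about a deep network with few outputs. This leaves two questions, the second of which is the open problem of \citet{N19}:

\medskip
\textit{Can a deep network have connected sublevel sets on all data although each of its layers has fewer than $N$ neurons? Can enough depth make up for a width far below $N$?}
\medskip

The answers are yes and no, and the resulting bounds match up to an additive constant. For ReLU and Leaky-ReLU networks with $m$ outputs and at least two hidden layers, the width
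\[
N-\log_2N+3m+3
\]
suffices (Corollary~\ref{cor:width}). For Leaky-ReLU and any width between $2$ and $N-\log_2N-3$, there is one dataset on which the square loss has a bad local valley and a disconnected sublevel set at every depth (Theorem~\ref{thm:lower}). With one hidden layer, even width $N-2$ fails (Proposition~\ref{prop:shallow}). Thus, for scalar output, a second hidden layer lowers the required width by $\log_2N+O(1)$, and further layers change it by at most a constant.

Along the way we relax the other hypotheses of the earlier theorems (Theorem~\ref{thm:one}). A layer of width $N$ may sit anywhere, the layers before it need only two neurons, the hidden layers after it may have equal widths, and the activation need not be injective or surjective.

The logarithm has a combinatorial origin. If the features of one layer span a subspace of $\RR^N$ of codimension $c$, the pre-activation vectors of the next layer can be deformed until they have about $c$ nonzero entries on average. Among many more than $2^c$ such vectors, several lie in a common orthant, and one of these neurons can be removed. Conversely, about $c$ extra samples can give $2^c$ neurons different sign patterns and lock all of them in place. Proofs omitted from the main text are given in the appendix.

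\section{Background}
We use the model of \citet{N19}. The data matrix $X\in\RR^{N\times d}$ always has distinct rows. The widths are $n_0=d,n_1,\ldots,n_L=m$, and the parameters $\theta=(W_l,b_l)_{l=1}^L$, with $W_l\in\RR^{n_{l-1}\times n_l}$ and $b_l\in\RR^{n_l}$, range over a Euclidean space $\Omega$. We set
\begin{equation}\label{eq:model}
F_0=X,\qquad Z_l=F_{l-1}W_l+\ones b_l^T,\qquad F_l=\sigma(Z_l)\ \ (1\le l<L),\qquad F_L=Z_L .
\end{equation}
The loss is $\Phi(\theta)=\varphi(F_L(\theta))$ with $\varphi:\RR^{N\times m}\to\RR$ convex. Its sublevel sets are the sets $\{\Phi\le\alpha\}$ and its level sets are the sets $\{\Phi=\alpha\}$. \emph{Connected} means path-connected. A \emph{bad local valley} is a component of some set $\{\Phi<\alpha\}$ on which the infimum of $\Phi$ exceeds $\inf\varphi$. We write $A^\dagger$ for the Moore--Penrose inverse, which is continuous on matrices of full rank, and $x_+=\max(x,0)$.

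\begin{assumption}\label{ass:mono}
$\sigma$ is continuous and not a polynomial. It is strictly monotonic on a nonempty open interval $J$ (possibly $J=\RR$) and constant on each component of $\RR\setminus J$.
\end{assumption}

\begin{assumption}\label{ass:reg}
On some open interval, either $\sigma$ is continuous and consists of two affine pieces with different slopes, or $\sigma$ is $C^\infty$ and not a polynomial.
\end{assumption}

Both assumptions hold for $\sigma_a(x)=\max(x,ax)$, which is ReLU for $a=0$ and Leaky-ReLU for $0<a<1$. They also hold for ELU, softplus, sigmoid and tanh. The activations in Theorem 5.1 of \citet{N19} and in the deep theorem of \citet{N21} all satisfy Assumption~\ref{ass:mono}. Indeed, they are continuous and strictly monotonic, and unlike polynomials they are not linear combinations of their own nontrivial translates.

We study the loss through the map $\theta\mapsto F_L(\theta)$.

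\begin{definition}
A continuous map $\pi:A\to B$ is \emph{fibered} if every fiber $\pi^{-1}(b)$ is nonempty and connected, and every $b\in B$ has a neighborhood on which $\pi$ has a continuous right inverse (a \emph{local section}).
\end{definition}

\begin{proposition}\label{prop:fibered}
Under a fibered map, preimages of connected sets are connected. Compositions of fibered maps are fibered, and so is the product of a fibered map with an identity map.
\end{proposition}
\begin{proof}
Given two points in the preimage of a connected set, join their images by a path in that set. Cut the path into finitely many pieces, each inside the domain of a local section, and lift the pieces. The given points and the ends of consecutive lifts can be joined inside fibers. This proves the first claim. It follows that a composition has connected fibers, and local sections can be composed. The claim on products is immediate.
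\end{proof}

Our positive results establish the following property.

\begin{property}\label{P}
The map $F_L:\Omega\to\RR^{N\times m}$ is fibered and its fibers are unbounded.
\end{property}

\begin{proposition}\label{prop:conseq}
Under Property~\ref{P}, every sublevel set of $\Phi$ is connected, $\Phi$ has no bad local valleys, and every nonempty component of every level set of $\Phi$ is unbounded.
\end{proposition}
\begin{proof}
The sets $\{\Phi\le\alpha\}$ and $\{\Phi<\alpha\}$ are preimages of convex sets, and $F_L$ is onto. A component of a level set contains the whole fiber through each of its points.
\end{proof}

Property~\ref{P} gives more than this. For an arbitrary function $\varphi$, a level or sublevel set of $\Phi$ is connected exactly when the corresponding set of $\varphi$ is.

We use two known facts. First, the $n\times p$ matrices of full rank form a connected set if $n>p$, and form two components, given by the sign of the determinant, if $n=p$ \citep[see][]{EJ94}. Second, if $\sigma$ is continuous and not a polynomial, the functions $x\mapsto\sigma(u^Tx+b)$ span a dense subspace of $C(K)$ for every compact $K$ \citep{LLPS93}. In particular,
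\begin{equation}\label{eq:span}
\text{if $H$ has $N$ rows, all distinct, then the vectors $\sigma(Hu+b\ones)$ span $\RR^N$.}
\end{equation}

Finally, let $H$ and $Z$ be matrices with $N$ rows. We say that $H$ \emph{separates} $Z$ if $Z_{i:}\ne Z_{j:}$ implies $H_{i:}\ne H_{j:}$. This is an open condition on $H$. For $Z\in\RR^{N\times p}$, the set of ways to compute $Z$ from $H$ with $n$ hidden neurons is
\[
\Sol_n(H,Z)=\{(W,b,V,\beta):\ \sigma(HW+\ones b^T)V+\ones\beta^T=Z\},\qquad V\in\RR^{n\times p}.
\]

\section{Key Result: One Flexible Block Leads to Connected Sublevel Sets}
This section reduces the problem to a few consecutive layers. For $0\le s<k\le L-1$, the \emph{block} from $s$ to $k+1$ is the map $\Psi(H,\eta)$ that expresses $Z_{k+1}$ in terms of $H=F_s$ and $\eta=(W_l,b_l)_{l=s+1}^{k+1}$.

\begin{definition}
The block is \emph{flexible} if the following hold.
\begin{enumerate}
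\item[(B1)] If $H$ separates $Z$, then $\{\eta:\Psi(H,\eta)=Z\}$ is nonempty and connected.
\item[(B2)] If $H_0$ separates $Z$, there is a continuous map $H\mapsto\eta(H)$, defined near $H_0$, with $\Psi(H,\eta(H))=Z$.
\item[(B3)] If $H$ has distinct rows, there is a continuous map $Z\mapsto\eta(Z)$ with $\Psi(H,\eta(Z))=Z$ for all $Z$.
\end{enumerate}
Condition (B2) is not required when $s=0$.
\end{definition}

Condition (B2) matters because the earlier layers may send two samples to the same point, and we must pull them apart with no increase in the loss. For the layers after the block we assume
\begin{equation}\label{eq:tail}
n_{k+1}\ge n_{k+2}\ge\ldots\ge n_{L-1}>n_L\qquad\text{(no condition if $k=L-1$).}
\end{equation}

\begin{theorem}\label{thm:key}
Let Assumption~\ref{ass:mono} hold. Suppose that the block from $s$ to $k+1$ is flexible, that $n_1,\ldots,n_s\ge2$, and that \eqref{eq:tail} holds. Then $F_L$ is fibered.
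\end{theorem}

The proof uses one lemma for the layers after the block and one for the layers before it.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:mono} and \eqref{eq:tail}, the map $\big(Z_{k+1},(W_l,b_l)_{l=k+2}^L\big)\mapsto F_L$, with $Z_{k+1}$ ranging over all of $\RR^{N\times n_{k+1}}$, is fibered.
\end{lemma}

\begin{lemma}\label{lem:layer}
Let Assumption~\ref{ass:mono} hold, let $H$ have at least $r\ge1$ different rows, and let $F=\sigma(HW+\ones b^T)$ have $n$ columns.
\begin{enumerate}
\item If $n\ge r$, then $\{(W,b):\rank[F,\ones]\ge r\}$ is nonempty and connected.
\item If $n\ge r+1$ and $H$ separates $Z$, then $\{(W,b):\rank[F,\ones]\ge r,\ F\text{ separates }Z\}$ is nonempty and connected.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:key}}
Fix $Z\in\RR^{N\times n_{k+1}}$. For $l\le s$, let $U_l$ be the open set of parameters of the first $l$ layers for which $F_l$ separates $Z$. The set $U_0$ is a single point. If $F_l$ separates $Z$ then so does $F_{l-1}$, so forgetting layer $l$ defines a map $U_l\to U_{l-1}$. Its fibers are nonempty and connected by part 2 of Lemma~\ref{lem:layer} with $r=1$. Since $U_l$ is open, keeping $(W_l,b_l)$ constant gives local sections. By induction, $U_s$ is nonempty and connected.

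Now regard $Z_{k+1}$ as a function of the first $k+1$ layers. Its fiber over $Z$ projects into $U_s$, because the block acts row by row. This projection is fibered by (B1) and (B2), so the fiber is nonempty and connected. Applying the first paragraph to a $Z$ with distinct rows, we can fix the first $s$ layers so that $F_s$ has distinct rows. Then (B3) gives a continuous right inverse of $Z_{k+1}$. Hence $Z_{k+1}$ is fibered. The map $F_L$ is the composition of $Z_{k+1}\times\mathrm{id}$ with the map of Lemma~\ref{lem:tail}, so it is fibered too. \qed

\section{Width $N$ at Any Hidden Layer Leads to Connected Sublevel Sets}
Our first flexible block has one hidden layer.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass:mono} hold. Suppose that some $k\in[1,L-1]$ satisfies $n_k\ge N$, $n_1,\ldots,n_{k-1}\ge2$ and \eqref{eq:tail}. If $k>1$, let Assumption~\ref{ass:reg} hold as well. Then Property~\ref{P} holds. In particular, all sublevel sets of $\Phi$ are connected and all nonempty components of its level sets are unbounded.
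\end{theorem}

In the model \eqref{eq:model}, the case $k=1$ already contains the theorems with widths $2N$ and $N+1$. The step from $N+1$ to $N$ is due only to the output bias, which \citet{N21} omits. The substantial gains are in the other hypotheses. For a wide layer in a later position, \citet{N19} excluded bad valleys but did not obtain connectivity. For ReLU and ELU, that paper needed $2N$ neurons in every hidden layer.

The strict inequality in \eqref{eq:tail} cannot be dropped, by a variant of the determinant argument of \citet{N21}. If $n_{L-1}=m\ge2$ and $\rank[Y,\ones]=m+1$, then $W_L$ is invertible whenever $F_L=Y$, and exchanging two neurons changes the sign of $\det W_L$.

We need two lemmas. The first is a variant of Lemma 5.2 of \citet{N19}.

\begin{lemma}\label{lem:raise}
Let Assumption~\ref{ass:mono} hold, let the $N$ rows of $H$ be distinct, and let $r\le\min(N,n+1)$. Every point of $\Sol_n(H,Z)$ is joined inside this set to a point where $\rank[\sigma(HW+\ones b^T),\ones]\ge r$.
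\end{lemma}

\begin{lemma}\label{lem:ridge}
Let Assumption~\ref{ass:reg} hold and let $H_0$ separate $Z\in\RR^{N\times p}$. There are a vector $u$ and coefficients $\lambda_j,\mu_j\in\RR$ and $v_j,\beta\in\RR^p$, the coefficients depending continuously on $H$ near $H_0$, such that
\begin{equation}\label{eq:ridge}
\sum_{j=1}^N\sigma(\lambda_jHu+\mu_j\ones)\,v_j^T+\ones\beta^T=Z .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:one}}
We check that the block from $k-1$ to $k+1$ is flexible. For (B1), delete repeated rows of $H$ and the corresponding rows of $Z$. This leaves $N'\le N$ rows and does not change $\Sol_{n_k}(H,Z)$. Write $F=\sigma(HW+\ones b^T)$. By Lemma~\ref{lem:raise}, every solution is joined to one with $\rank[F,\ones]=N'$. The solutions with this rank project onto the set in part 1 of Lemma~\ref{lem:layer}, with $r=N'$. The projection has affine fibers and the continuous section $[V^T,\beta]^T=[F,\ones]^\dagger Z$. This proves (B1), and the same formula proves (B3). Condition (B2) follows from Lemma~\ref{lem:ridge}.

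By Theorem~\ref{thm:key}, $F_L$ is fibered. When $F_{k-1}$ has distinct rows, \eqref{eq:span} shows that every $Z_{k+1}$ can be realized with $N-1$ neurons of layer $k$. So every fiber contains a point at which some neuron has zero outgoing weights. The bias of that neuron is arbitrary, and the fiber is unbounded. \qed

\section{Two Layers of Width $N-\log_2N+O(1)$ Lead to Connected Sublevel Sets}
We now treat networks in which no layer need be wide enough to make the samples affinely independent.

\begin{theorem}\label{thm:two}
Let $\sigma=\sigma_a$ with $0\le a<1$. Suppose that some $k\in[2,L-1]$ satisfies $n_1,\ldots,n_{k-1}\ge2$ and \eqref{eq:tail}. Put $p=n_{k+1}$ and $c=\max(0,N+1-n_{k-1})$. If
\begin{equation}\label{eq:main}
c+\frac{2pN}{n_k}\le\log_2\frac{n_k}{2p+2},
\end{equation}
then Property~\ref{P} holds.
\end{theorem}

Taking the last two hidden layers gives our main sufficient condition.

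\begin{corollary}\label{cor:width}
Let $\sigma$ be ReLU or Leaky-ReLU and $L\ge3$. Suppose that
\[
n_{L-2}=n_{L-1}=w\ \ge\ N-\log_2N+3m+3
\]
and that all other hidden layers have at least two neurons. Then every sublevel set of $\Phi$ is connected, $\Phi$ has no bad local valleys, and every nonempty component of every level set is unbounded.
\end{corollary}
\begin{proof}
Take $k=L-1$. If $w\ge N$, use Theorem~\ref{thm:one}. Otherwise let $\delta=N-w\ge1$ and $\tau=\delta/w$. Then $N\ge2^{\delta+3m+3}\ge2^{3m+4}\delta$, so $\tau\le2^{-3m-3}$. Here $c=\delta+1$, $p=m$ and $N/w=1+\tau$. Since $\log_2(2m+2)\le m+1$ and $\log_2(1+\tau)\le2\tau$, the left side of \eqref{eq:main} minus the right side is at most
\[
\delta+3m+2+(2m+2)\tau-\log_2N\le0 .
\]
Now apply Theorem~\ref{thm:two} and Proposition~\ref{prop:conseq}.
\end{proof}

The next lemma is the source of the logarithm.

\begin{lemma}\label{lem:compress}
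Let $\sigma=\sigma_a$ with $0\le a<1$, let $\rank[F,\ones]\ge N-c$, and let $n\ge(2p+2)\,2^{c+2pN/n}$. Then $\Sol_n(F,Z)$ is connected (possibly empty) for every $Z\in\RR^{N\times p}$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the column space of $[F,\ones]$. The linear map from $(W,b)$ to the pre-activation vectors $(z_1,\ldots,z_n)\in\mathcal V^n$ is onto, hence fibered. So it suffices to connect the solutions of
\[
\sum_{j=1}^n\sigma(z_j)v_j^T+\ones\beta^T=Z,\qquad z_j\in\mathcal V,\quad v_j,\beta\in\RR^p .
\]
Call neuron $j$ \emph{active} if $z_j\ne0$ and $v_j\ne0$, and let $S_j$ be the support of $z_j$. In a given component of the solution set, choose a point that minimizes the number $q$ of active neurons and, subject to this, minimizes $\sum_{j\text{ active}}|S_j|$. We claim that $q\le n/2$. Suppose not. In Steps 1--3, indices refer to active neurons only.

\underline{Step 1: The supports are small.}
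The space $\mathcal V_j$ of vectors in $\mathcal V$ supported in $S_j$ has dimension at least $|S_j|-c$. Let $D_j$ be the diagonal matrix with entry $a$ where $z_j$ is negative and entry $1$ elsewhere. Suppose that the linear map
\[
\prod_j\mathcal V_j\to\RR^{N\times p},\qquad(y_j)\mapsto\sum_jD_jy_jv_j^T
\]
has a nonzero kernel element $(y_j)$. After changing its sign if necessary, some nonzero entry of some $z_j+ty_j$ reaches zero at a positive time $t$. Up to the first such time we have $\sigma(z_j+ty_j)=D_j(z_j+ty_j)$ for all $j$, so we stay in the solution set. At that time one support has shrunk and none has grown, which contradicts minimality. The map is therefore injective, and
\[
\sum_j|S_j|\le qc+pN .
\]

\underline{Step 2: Many neurons share an orthant.}
Choose one of the $2^N$ closed orthants of $\RR^N$ uniformly at random. It contains $z_j$ with probability $2^{-|S_j|}$. By convexity and Step 1, the expected number of indices $j$ with $z_j$ in the orthant is
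\[
\sum_j2^{-|S_j|}\ \ge\ q\,2^{-c-pN/q}\ >\ \frac n2\,2^{-c-2pN/n}\ \ge\ p+1 .
\]
After relabeling, $z_1,\ldots,z_{p+2}$ lie in one closed orthant. On this orthant $\sigma$ is linear.

\underline{Step 3: One of them can be removed.}
For distinct $i,j\le p+2$, the move
\[
(z_i,v_j)\mapsto(z_i+tz_j,\ v_j-tv_i),\qquad t\ge0,
\]
keeps $z_i$ in the orthant and in $\mathcal V$, and it preserves $\sigma(z_i)v_i^T+\sigma(z_j)v_j^T$. Relabel so that $v_1,\ldots,v_r$, with $r\le p$, is a basis of the span of $v_1,\ldots,v_{p+2}$. By subtracting large multiples of these vectors from $v_{r+1}$, we reach $v_{r+1}=-\sum_{i\le r}\gamma_iv_i$ with all $\gamma_i>0$. Every vector in the span is now a nonnegative combination of $v_1,\ldots,v_{r+1}$. Further moves therefore bring $v_{r+2}$ to zero. This contradicts the minimality of $q$ and proves the claim.

\underline{Step 4: Joining two sparse solutions.}
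Take two solutions with at most $n/2$ active neurons each, and shrink $v_j$ to zero for all inactive neurons. An active neuron can be moved to an inactive slot: first copy its pre-activation there, then transfer its outgoing weights linearly. So we may assume that the two solutions use disjoint slots. In each solution, set the pre-activations of the unused slots so that both have the same tuple $(z_j)_{j=1}^n$. The equation is linear in $((v_j),\beta)$, so the segment between the two points consists of solutions.
\end{proof}

We also need solutions that follow small changes of $F$.

\begin{lemma}\label{lem:bump}
Let $\sigma=\sigma_a$ with $0\le a<1$. Let $F^0$ separate $Z\in\RR^{N\times p}$, let $\rank[F^0,\ones]\ge N-c$, and let $n\ge2p+8c$. Then one can choose a point of $\Sol_n(F,Z)$ continuously for all $F$ near $F^0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:two}}
If $n_k\ge N$, Theorem~\ref{thm:one} applies. Otherwise \eqref{eq:main} gives
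\[
n_k\ge(2p+2)2^{c+2}\ge8(p+1)(c+1)\ge2p+8c+1 .
\]
We check that the block from $k-2$ to $k+1$ is flexible.

\underline{Step 1: Condition (B1).}
Delete repeated rows of $H$ as before, leaving $N'\le N$ rows. Inequality \eqref{eq:main} remains true with $N'$ in place of $N$ and the same $c$. Let $r=\max(1,N'-c)$, so that $n_{k-1}\ge r+1$. Let $B$ be the set of $(W_{k-1},b_{k-1})$ for which $F_{k-1}$ separates $Z$ and $\rank[F_{k-1},\ones]\ge r$. By part 2 of Lemma~\ref{lem:layer}, $B$ is nonempty and connected.

At every solution of $\Psi(H,\eta)=Z$, the matrix $F_{k-1}$ separates $Z$. Lemma~\ref{lem:raise}, applied with $Z_k$ held fixed, therefore joins every solution to one lying over $B$. The solutions over a given point of $B$ form the set $\Sol_{n_k}(F_{k-1},Z)$. This set is connected by Lemma~\ref{lem:compress}. By Lemma~\ref{lem:bump} it is nonempty, and the projection to $B$ has local sections. So the projection is fibered, and the solutions over $B$ form a nonempty connected set.

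\underline{Step 2: Conditions (B2) and (B3).}
The block can compute the left side of \eqref{eq:ridge}, with parameters that are continuous in the coefficients. We use the identity $x=(\sigma(x)-\sigma(-x))/(1+a)$. Layer $k-1$ holds the two neurons $\sigma(\pm Hu)$ and at least $N-c-1$ of the $N$ neurons in \eqref{eq:ridge}. Let $G\in\RR^{N\times p}$ be the corresponding partial sum. Layer $k$ holds the $2p$ neurons $\sigma(\pm G)$ and the at most $c+1$ remaining neurons, which it computes from $\sigma(\pm Hu)$.

Now (B2) follows from Lemma~\ref{lem:ridge}. For (B3), choose $u$ so that $Hu$ has distinct entries. By \eqref{eq:span} we can fix $\lambda_j,\mu_j$ so that the $N$ vectors in \eqref{eq:ridge} form a basis of $\RR^N$. With $\beta=0$, the $v_j$ are then linear in $Z$.

By Theorem~\ref{thm:key}, $F_L$ is fibered. To see that the fibers are unbounded, take any hidden neuron. If its outgoing weights vanish, its bias is free. Otherwise multiply them by $\lambda\to\infty$ and divide its incoming weights and bias by $\lambda$. \qed

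\section{Large Depth Does Not Compensate for Smaller Width}
The next theorem shows that the logarithm in Corollary~\ref{cor:width} is correct, including its base.

\begin{theorem}\label{thm:lower}
Let $\sigma=\sigma_a$ with $0<a<1$, let $w\ge2$, and let $N\ge w+\log_2w+3$. There are $X\in\RR^{N\times w}$ with distinct rows and $y\in\RR^N$ with the following property. For \emph{every} $L\ge2$, the loss $\Phi=\frac12\|F_L-y\|^2$ of the network with $n_1=\ldots=n_{L-1}=w$ and $m=1$ has a bad local valley and a disconnected sublevel set. If $w\ge N/2$ or $L\ge N$, this network also attains zero loss.
\end{theorem}

The data and labels do not depend on $L$. So even on a fixed dataset, adding layers need not remove bad valleys or connect the sublevel sets. This answers the open problem of \citet{N19} in the negative for Leaky-ReLU. The last sentence of the theorem shows that the valleys are not caused by a lack of expressive power. The theorem extends to $m>1$ by giving the other outputs the label zero, since the loss of the first output is at most the total loss.

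With one hidden layer there is no logarithmic saving. \citet{SSG20} proved a result of the same kind for shallow ReLU networks.

\begin{proposition}\label{prop:shallow}
Let $\sigma=\sigma_a$ with $0<a<1$, and let $N\ge4$, $L=2$, $d=m=1$ and $n_1=N-2$. For some data, the square loss has a bad local valley and a disconnected sublevel set.
\end{proposition}

Let $w^*(N,L)$ be the least integer such that all scalar-output Leaky-ReLU networks of depth $L$ and constant hidden width $w\ge w^*(N,L)$ have connected sublevel sets, for all $d$, all $N$ distinct samples and all convex losses. Theorems~\ref{thm:one} and~\ref{thm:lower}, Corollary~\ref{cor:width} and Proposition~\ref{prop:shallow} combine as follows.

\begin{corollary}
For $N\ge8$ we have $N-1\le w^*(N,2)\le N$, and for every $L\ge3$,
\[
N-\log_2N-3\ <\ w^*(N,L)\ <\ N-\log_2N+7 .
\]
\end{corollary}

The valley in Theorem~\ref{thm:lower} surrounds the network whose hidden weight matrices are all the identity. The following lemma provides multipliers certifying that this network is a strict local minimum up to rescaling. We write $\sigma^{\circ l}$ for the $l$-th iterate of $\sigma$.

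\begin{lemma}\label{lem:data}
Under the hypotheses of Theorem~\ref{thm:lower} there are $X$ and $y$ as follows. The rows of $X$ are distinct. They consist of the \emph{vertices} $0,e_1,\ldots,e_w$, indexed by $i=0,\ldots,w$, and of \emph{anchors}, which have no zero coordinate. For any $h\ge1$, let $F_l^*=\sigma^{\circ l}(X)$, let $(\gamma,\beta)$ minimize $\|F_h^*\gamma+\beta\ones-y\|$, and let $r=F_h^*\gamma+\beta\ones-y$. Then $r\ne0$, all $\gamma_j>0$, and there are $P_0,\ldots,P_h\in\RR^{N\times w}$ such that:
\begin{enumerate}
\item $P_h=r\gamma^T$, and $[F_l^*,\ones]^TP_l=0$ for $0\le l\le h$;
\item $P_{l-1}(\kappa,j)=\sigma'(F^*_{l-1}(\kappa,j))\,P_l(\kappa,j)$ for all anchors $\kappa$, all $j$ and $1\le l\le h$;
\item $aP_l(i,j)<P_{l-1}(i,j)<P_l(i,j)$ for all $j$, all vertices $i\ne j$ and $1\le l\le h$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
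Apply Lemma~\ref{lem:data} with $h=L-1$. Define $\theta^*$ by $(W_l,b_l)=(I,0)$ for $l\le h$ and $(W_L,b_L)=(\gamma,\beta)$. At $\theta^*$ we have $Z_l=F_{l-1}^*$ and $F_l=F_l^*$ for $l\le h$, and $\Phi(\theta^*)=\frac12\|r\|^2>0$. Let $s_{l,j}(\theta)=Z_l(j,j)$ be the pre-activation of neuron $j$ of hidden layer $l$ on the sample $e_j$. Let $\mathcal N$ be the closed set on which all $s_{l,j}$ equal $1$. It contains $\theta^*$.

\underline{Step 1: $\theta^*$ is a strict local minimum on $\mathcal N$.}
Let $\theta\in\mathcal N$ be close to $\theta^*$. Constants below may depend on $L$. For $l\le h$ put
\[
E_l=Z_l(\theta)-F_{l-1}^*,\qquad G_l=F_l(\theta)-F_l^*,\qquad\Delta=\sum_{l=1}^h\big(\|W_l-I\|+\|b_l\|\big).
\]
Then $G_0=0$, all $E_l$ and $G_l$ are $O(\Delta)$, and
\begin{equation}\label{eq:E}
E_l=G_{l-1}W_l+F_{l-1}^*(W_l-I)+\ones b_l^T .
\end{equation}
Let $K_l$ be the sum of the absolute values of the entries in the vertex rows of $E_l$, and let $K=\sum_lK_l$. We have $|G_l|\le|E_l|$ entrywise. So by \eqref{eq:E}, the vertex rows of $F_{l-1}^*(W_l-I)+\ones b_l^T$ are $O(K)$. These rows are $b_l^T$ and $(W_l-I)_{i:}+b_l^T$. Hence $\Delta=O(K)$.

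Consider $\ip{P_l}{G_l}-\ip{P_{l-1}}{E_l}$ entry by entry. An anchor entry contributes zero by part 2 of the lemma, since its pre-activation keeps its sign. An entry $(j,j)$ contributes zero since $\theta\in\mathcal N$. At a vertex entry $(i,j)$ with $i\ne j$ we have $G_l(i,j)=\sigma(E_l(i,j))$. By part 3, such an entry contributes at least $\mu|E_l(i,j)|$ for a constant $\mu>0$. Also, \eqref{eq:E} and part 1 give $\ip{P_{l-1}}{E_l}=\ip{P_{l-1}}{G_{l-1}}+O(\Delta^2)$. Therefore
\[
\ip{P_l}{G_l}-\ip{P_{l-1}}{G_{l-1}}\ge\mu K_l-O(\Delta^2),
\]
and summing over $l$ gives $\ip{P_h}{G_h}\ge\mu K-O(\Delta^2)$.

Write $f=F_L(\theta)-F_L(\theta^*)$. Since $r$ is orthogonal to the columns of $[F_h^*,\ones]$,
\[
\ip rf=\ip r{G_hW_L}=\ip{P_h}{G_h}+O(\Delta\|W_L-\gamma\|).
\]
So there is $\mu'>0$ such that, for all $\theta\in\mathcal N$ close enough to $\theta^*$,
\[
\Phi(\theta)-\Phi(\theta^*)=\ip rf+\tfrac12\|f\|^2\ \ge\ \mu'\Delta+\tfrac12\|f\|^2 .
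\]
The vertex rows give $[F_h^*,\ones]$ full column rank, so the right side vanishes only at $\theta^*$.

\underline{Step 2: Rescaling offers no escape.}
By Step 1 and compactness, there are $0<R<\frac12\min(1,\gamma_1,\ldots,\gamma_w)$ and $\alpha>\Phi(\theta^*)$ such that, on $\mathcal N$, we have $\Phi\ge\Phi(\theta^*)$ when $\|\theta-\theta^*\|\le R$ and $\Phi\ge\alpha$ when $\|\theta-\theta^*\|=R$.

When all $s_{l,j}(\theta)$ are positive, divide the incoming weights and bias of each hidden neuron by its $s_{l,j}$ and multiply its outgoing weights by $s_{l,j}$. This gives a point $\hat\theta\in\mathcal N$ that has the same loss and depends continuously on $\theta$.

Let $\theta(t)$, $t\in[0,1]$, be a path in $\{\Phi<\alpha\}$ starting at $\theta^*$. As long as all $s_{l,j}$ stay positive, $\hat\theta(t)$ cannot reach distance $R$ from $\theta^*$. During this time,
\[
W_L(j)\,s_{h,j}\ge\gamma_j/2,\qquad W_{l+1}(j,j)\,s_{l,j}\ge s_{l+1,j}/2\quad(l<h).
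\]
The weights are bounded along the path. By downward induction on $l$, these inequalities bound every $s_{l,j}$ away from zero. So there is no first time at which one of them vanishes.

Thus on the component of $\{\Phi<\alpha\}$ containing $\theta^*$, all $s_{l,j}$ are positive and $\Phi\ge\Phi(\theta^*)>0$. This component is a bad local valley. Exchanging the first two neurons of the first layer of $\theta^*$ gives a point with the same loss and $s_{1,1}=0$. Hence $\{\Phi\le\Phi(\theta^*)\}$ is disconnected.

\underline{Step 3: Zero loss.}
A neuron with a large bias is affine on the data, so it can carry a scalar from one layer to the next. The columns of $[X,\ones]$ span a space of dimension $w+1$. By \eqref{eq:span}, $y$ is thus a combination of $\ones$, one affine neuron and $N-w-1$ further neurons. If $w\ge N/2$, these fit into the first layer, and the later layers carry the result.

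Suppose instead that $L\ge N$. Project the samples to distinct numbers $t_1<\ldots<t_N$. One neuron per layer can compute $g_1(t)=\sigma(t-t_1)$ and $g_l=\sigma(g_{l-1}-g_{l-1}(t_l))$ for $2\le l\le N-1$. The slope of $g_l$ on $[t_i,t_{i+1}]$ is $a^{(l-i)_+}$. So the last interval on which $g_l-g_{l-1}$ has nonzero slope is $i=l-1$, while for $g_1$ it is $i=N-1$. Hence $1,g_1,\ldots,g_{N-1}$ form a basis of the functions on the samples. A second, affine neuron per layer accumulates the combination that equals $y$. \qed

\section{Related Work}
The topology of sublevel sets of shallow networks was studied by \citet{FB17} and \citet{VBB19}, and \citet{B26} gives recent bounds on their loss barriers. \citet{LDS22} exclude suboptimal basins in wide networks with continuous activations. Spurious local minima of piecewise linear networks are known in great generality \citep{YSJ19,CK22}. They occur in very wide networks too, so they need not lie in bad valleys. The minimum in Theorem~\ref{thm:lower} is nondifferentiable, in line with the analysis of sharp minima by \citet{LB18}.

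The closest results are those of \citet{N19,N21}. From the first we take the strategy of raising the rank of a feature matrix at constant output and then steering the later layers through pseudo-inverses. From the second we take the exchange of neurons through one spare slot, used in part 1 of Lemma~\ref{lem:layer}. \citet{KWL19} connect dropout-stable solutions, and Step 4 of Lemma~\ref{lem:compress} is the interpolation between disjoint halves of a layer used there and by \citet{VBB19}. \citet{NBM21} need only about $\sqrt N$ neurons in the last two hidden layers, but they connect only pairs of points whose features satisfy extra hypotheses. Theorem~\ref{thm:lower} shows that, for Leaky-ReLU, some such hypotheses are unavoidable.

Closest to Lemma~\ref{lem:compress} in technique are \citet{WLP22} and \citet{KMP25}. They merge neurons with a common activation pattern and apply Carath\'eodory-type reductions to regularized shallow ReLU networks, and the latter obtain connected sublevel sets at width $N+1$. The count in Step 2 is the standard probabilistic proof of the set-pair inequality of \citet{T87}. What we add is that a nearly wide preceding layer lets one shrink the supports of the pre-activations, after which this count forces a merge.

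\paragraph{Conclusion.}
Deep ReLU and Leaky-ReLU networks can have connected sublevel sets on all data with fewer than $N$ neurons in every layer. For Leaky-ReLU networks of constant width and fixed output dimension, the threshold is $N-\log_2N+O(1)$ at every depth $L\ge3$. We have not determined the additive constant.

\paragraph{Open problem.}
\textit{Our lower bound uses $a>0$. Does it also hold for ReLU networks of arbitrary depth?}

\appendix

\section{Proof of Lemma~\ref{lem:tail}}
Let $\mathcal I=\sigma(\RR)$. The function $\sigma$ has connected fibers and maps the closure of $J$ homeomorphically onto $\mathcal I$. So the entrywise map $\sigma:\RR^{N\times n}\to\mathcal I^{N\times n}$ is fibered. After subtracting a constant from $\sigma$ and absorbing it into the biases, we may assume that $0$ is interior to $\mathcal I$.

\underline{Step 1: One layer.}
For $n\ge p$, consider $A(F,W,b)=FW+\ones b^T$ on $\mathcal I^{N\times n}\times\RR^{n\times p}\times\RR^p$. The scaling $(F,W,b)\mapsto(\lambda F,W/\lambda,b)$, with $0<\lambda\le1$, preserves this domain, the value of $A$, the rank of $W$ and, if $n=p$, the sign of $\det W$. For small $\lambda$ it brings any compact path with unconstrained $F$ into the domain. So we may ignore the constraint on $F$ when building paths inside a fiber. We prove two claims.

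(a) \emph{Every point is joined inside its fiber to a point where $W$ has full rank. If $n=p$ and $W$ is singular, both signs of the determinant can be reached.}
First move $F$ along a segment to $FWW^\dagger$, which leaves $FW$ unchanged. As $n\ge p$, there is a matrix $E$ that vanishes on $(\ker W)^\perp$ and maps $\ker W$ injectively into the orthogonal complement of the column space of $W$. Then $WW^\dagger E=0$, so the path $W+tE$ stays in the fiber, and it has full rank for $t>0$. If $n=p$, negating $E$ on one basis vector of $\ker W$ reverses the sign of the determinant.

(b) \emph{For each component $\mathcal G$ of the set of full-rank matrices, the restriction of $A$ to $W\in\mathcal G$ is a fibered map onto $\RR^{N\times p}$.}
The unconstrained fiber over $Z$ projects onto $\mathcal G\times\RR^p$, with affine fibers and the section $F=(Z-\ones b^T)W^\dagger$. It is therefore connected. For fixed $W\in\mathcal G$ and small $\lambda$, the map $Z\mapsto(\lambda ZW^\dagger,W/\lambda,0)$ is a section on any given bounded set.

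\underline{Step 2: Induction.}
Let $T_l$ be the map $(Z_l,(W_i,b_i)_{i>l})\mapsto F_L$. The map $T_L$ is the identity. Let $k+1\le l<L$ and suppose that $T_{l+1}$ is fibered. Since $\sigma$ is fibered, it suffices to show that
\[
T'=T_{l+1}\circ(A\times\mathrm{id}):\ (F_l,(W_i,b_i)_{i>l})\mapsto F_L
\]
is fibered. By (b), its restriction to $W_{l+1}\in\mathcal G$ is fibered for each $\mathcal G$. This provides local sections. If $n_l>n_{l+1}$, there is only one $\mathcal G$, and (a) shows that the fibers of $T'$ are connected.

If $n_l=n_{l+1}$, then $l+1<L$ and $n_{l+1},\ldots,n_{L-1}>m$. Since $A$ is onto, every output can be realized using only $m$ neurons in each of the layers $l+1,\ldots,L-1$, with zero weights at the other neurons. So every fiber of $T'$ contains a point with singular $W_{l+1}$. By (a), this point joins the part of the fiber with $\det W_{l+1}>0$ to the part with $\det W_{l+1}<0$, and every other point is joined to one of these parts. \qed

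\section{Proof of Lemma~\ref{lem:layer}}
Delete repeated rows of $H$. Let $u_j$ denote the incoming weights and bias of neuron $j$, and let $\phi(u_j)$ be its column of $F$.

\textit{1.} By \eqref{eq:span}, fix $u_1^\circ,\ldots,u_{r-1}^\circ$ such that $\ones,\phi(u_1^\circ),\ldots,\phi(u_{r-1}^\circ)$ are independent. This shows that the set is nonempty. At any of its points, some $r-1$ neurons are independent together with $\ones$, and the other neurons can be moved freely. By copying these $r-1$ neurons into free slots, we may assume that they occupy slots $1,\ldots,r-1$.

Suppose that $u_j=u_j^\circ$ for $j<i$, where $i\le r-1$. Move the free neuron $n$ to $u_i^\circ$. By the exchange lemma, $\ones,\phi(u_1^\circ),\ldots,\phi(u_i^\circ)$ extend to $r$ independent vectors using all but one of $\phi(u_i),\ldots,\phi(u_{r-1})$. The omitted slot is now free. Copy $u_i$ into it, unless it is slot $i$ itself, and then move $u_i$ to $u_i^\circ$. The first $r-1$ neurons are again independent together with $\ones$. By induction we reach $(u_1^\circ,\ldots,u_{r-1}^\circ,0,\ldots,0)$.

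\textit{2.} Call the set $B$. It is open. Call $u$ a \emph{separator} if $\phi(u)$ has distinct entries. If the pre-activations of a neuron all lie in $J$, an arbitrarily small perturbation makes it a separator. For a separator $u$, let $B_j(u)$ be the set on which $u_j=u$ and the other $n-1$ neurons together with $\ones$ have rank at least $r$. Then $B_j(u)\subseteq B$, and $B_j(u)$ is nonempty and connected by part 1. For $j\ne j'$, any two sets $B_j(u)$ and $B_{j'}(u')$ intersect, because $n-2\ge r-1$. As $n\ge2$, the union of all these sets is connected.

It remains to join an arbitrary point of $B$ to this union. Choose a neuron $j$ that is not needed for the rank condition, fix $x_0\in J$, and replace each of its pre-activations $z$ by $x_0+\lambda(z-x_0)$, with $\lambda$ decreasing from $1$. Two different numbers have the same image under $\sigma$ exactly when they lie in the same component of $\RR\setminus J$. If this holds after the contraction, it held before. So no separated pair of samples is merged, and we stay in $B$. For small $\lambda>0$ all pre-activations of neuron $j$ lie in $J$, and a small perturbation inside $B$ makes it a separator. \qed

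\section{Proof of Lemma~\ref{lem:raise}}
Let $F=\sigma(HW+\ones b^T)$ and suppose that $\rank[F,\ones]<r$. As $r\le n+1$, some column $j$ of $F$ is a combination of $\ones$ and the other columns. Shrink row $j$ of $V$ linearly to zero, compensating in $\beta$ and the other rows. Neuron $j$ can now be moved freely. As $r\le N$, \eqref{eq:span} lets us move it so that its column leaves the span of $\ones$ and the other columns. The rank has increased by one, and we repeat. \qed

\section{Proof of Lemma~\ref{lem:ridge}}
The case $N=1$ is solved by $\beta$ alone, so let $N\ge2$. Choose $u$ so that different rows of $H_0$ have different products with $u$. Group the samples into clusters according to their entry in $H_0u$, which we call the center of the cluster. The rows of $Z$ are constant on each cluster. Write $t_i=(Hu)_i$, and let $K$ be a compact interval with all centers in its interior. We need a function $f:K\to\RR^p$ with $f(t_i)=Z_{i:}$, built from $N$ neurons with coefficients continuous in $(t_i)$.

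\underline{Case 1: Two affine pieces meeting at $x_0$.}
Give each one-sample cluster the node $t_i$. Give each larger cluster two fixed nodes, close to its center and on either side of it. There are at most $N$ nodes, and they stay distinct for $H$ near $H_0$. Let $f$ be the piecewise linear interpolant that takes at each node the row of $Z$ belonging to its cluster. Then $f(t_i)=Z_{i:}$ for $H$ near $H_0$.

The function $f$ is an affine function plus at most $N-2$ multiples of functions $(t-\tau)_+$, with knots and coefficients continuous in $H$. For a small fixed $\lambda>0$ and $t,\tau\in K$, the neuron $\sigma(x_0+\lambda(t-\tau))$ equals an affine function plus a fixed nonzero multiple of $(t-\tau)_+$. One more neuron, operating inside a piece of nonzero slope, corrects the affine part together with $\beta$.

\underline{Case 2: $\sigma$ is smooth and not a polynomial on an open interval $J_0$.}
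Let $\mathcal F$ be the family of functions $t\mapsto\sigma(\lambda t+\mu)$ with $\lambda K+\mu\subset J_0$. For each cluster $\{i_1,\ldots,i_q\}$, impose the following conditions on divided differences:
\[
f(t_{i_1})=Z_{i_1:},\qquad f[t_{i_1},\ldots,t_{i_e}]=0\quad(2\le e\le q).
\]
By Newton's interpolation formula, they imply $f(t_i)=Z_{i:}$ on the cluster. For smooth $f$, these $N$ linear functionals are continuous in $(t_i)$, also where nodes coincide. At $H_0$ they are, up to nonzero factors, the derivatives of orders $0,\ldots,q-1$ at the centers.

Suppose that a linear combination $T$ of the functionals at $H_0$ vanishes on $\mathcal F$. Differentiating $e$ times in $\lambda$ at $\lambda=0$ gives $\sigma^{(e)}(\mu)\,T(t^e)=0$ for all $\mu\in J_0$. No derivative of $\sigma$ vanishes identically on $J_0$, so $T$ vanishes on all polynomials. By Hermite interpolation, the combination is trivial. Hence there are $N$ members of $\mathcal F$ on which the functionals form an invertible matrix. This matrix stays invertible near $H_0$, and solving the linear system gives continuous $v_j$, with $\beta=0$. \qed

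\section{Proof of Lemma~\ref{lem:bump}}
Since $x_+=(\sigma(x)+a\sigma(-x))/(1-a^2)$, it suffices to use $p+4c$ ReLU neurons. Call the $N'$ different rows of $F^0$ \emph{sites}, and call a site \emph{multiple} if it occurs more than once. There are at most $N-N'$ multiple sites. Choose a maximal affinely independent set $A$ of multiple sites. Extend it by a set $B$ of sites to an affine basis of the affine hull of all sites. No site in $B$ is multiple, and
\[
|B|\ge(N-c)-(N-N')=N'-c .
\]
So at most $c$ sites lie outside $B$.

Let $M$ be the largest absolute value of an entry of $Z$. Scalars below are added coordinatewise. For $F$ near $F^0$, let $\ell_F$ be an affine map into $\RR^p$ that equals $-1$ on $A$ and satisfies $\ell_F(F_{i:})=Z_{i:}+M$ whenever $F^0_{i:}\in B$. These points remain affinely independent, so the pseudo-inverse gives a continuous choice of $\ell_F$. By maximality of $A$, we have $\ell_F=-1$ at every multiple site. Hence $\ell_F(F_{i:})_+=0$ whenever $F^0_{i:}$ is multiple and $F$ is close to $F^0$.

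For each site $x\notin B$, choose a sample $i(x)$ at that site. Choose also a function $\psi_x$ that equals $1$ near $x$ and $0$ near all other sites. A trapezoid along a direction that separates the sites does this with four ReLU neurons. Define
\[
f=(\ell_F)_+-M+\sum_{x\notin B}\psi_x\cdot\big(Z_{i(x):}+M-\ell_F(F_{i(x):})_+\big).
\]
Then $f(F_{i:})=Z_{i:}$ for samples with site in $B$ and for the samples $i(x)$. The same holds for the other samples at a multiple site, since $(\ell_F)_+$ vanishes at all samples of that site and $F^0$ separates $Z$. The function $f$ uses at most $p+4c$ ReLU neurons, and its parameters are continuous in $F$. \qed

\section{Proof of Lemma~\ref{lem:data}}
\underline{Step 1: The samples.}
Let $c=N-w-3$, so that $2^c\ge w\ge2$. Index the anchors by $\{+,-,1,\ldots,c\}$. Choose distinct sets $S_1,\ldots,S_w\subseteq\{1,\ldots,c\}$ with $S_1=\{1,\ldots,c\}$ and $S_2=\emptyset$, and put $T_j=S_j\cup\{-\}$. Coordinate $j$ of anchor $\kappa$ will be negative if $\kappa\in T_j$ and positive otherwise.

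Precisely, let $X=X^+-\varepsilon X^-$, with nonnegative matrices $X^\pm$ defined as follows. The vertex rows are $0,e_1,\ldots,e_w$ in $X^+$ and zero in $X^-$. If $\kappa\in T_j$, then $X^+_{\kappa j}=0$ and $X^-_{\kappa j}=1/|\{j':\kappa\in T_{j'}\}|$. If $\kappa\notin T_j$, then $X^-_{\kappa j}=0$ and $X^+_{\kappa j}=\delta\omega_{\kappa j}$, where the $\omega_{\kappa j}$ are fixed, pairwise distinct positive numbers. The rows of $X$ are distinct, and $X^-\ones$ is the indicator vector of the $c+1$ anchors other than $+$. Moreover,
\[
F_l^*=X^+-\varepsilon a^lX^- .
\]
We will choose $\delta>0$, then a constant $M$, and then $\varepsilon>0$, all independently of $h$.

\underline{Step 2: The labels.}
Let $Q_t$ be the orthogonal projector onto the orthogonal complement of the column space of $[X^+-tX^-,\ones]$. The vertex rows of this matrix form an invertible block. So $Q_t$ is smooth in $(t,\delta)$, and a vector in its range is determined by its anchor entries, which can be prescribed freely.

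At $t=\delta=0$, the projector sets the entries at $e_1,\ldots,e_w$ to zero and subtracts from the other $c+3$ entries their mean. In that case $(Q_0X^-\ones)_\kappa=2/(c+3)$ for $\kappa=1,\ldots,c$. Fix $\delta>0$ so small that these $c$ numbers remain positive and all anchor rows of $X^+$ have sum less than $1$.

Let $g$ be the vector in the range of $Q_0$ with entry $1$ at the anchors $+$ and $-$ and entry $0$ at the other anchors. Set
\[
y=MX^+\ones+g .
\]
Since $Q_tX^+=tQ_tX^-$, the anchor entries of $Q_ty$ are
\[
\rho_\kappa(t)=Mt\,(Q_tX^-\ones)_\kappa+(Q_tg)_\kappa .
\]
Thus $\rho_\pm(0)=1$, and $\rho_\kappa(0)=0$ for $\kappa=1,\ldots,c$. Fix $M>0$ so large that $\rho_\kappa'(0)>0$ for $\kappa=1,\ldots,c$. The least squares coefficient $\gamma(t)$ of $y$ on $[X^+-tX^-,\ones]$ is continuous, and $\gamma(0)=M\ones$. So there are $t_0,C>0$ such that for $0<t\le t_0$,
\begin{equation}\label{eq:rho}
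\gamma_j(t)>0,\qquad\tfrac12\le\rho_\pm(t)\le2,\qquad0<\rho_\kappa(t)\le Ct\quad(\kappa=1,\ldots,c).
\end{equation}
Let $\varepsilon\le t_0$. For a given $h$, take $t=\varepsilon a^h$ and write $\rho_\kappa=\rho_\kappa(t)$. Then $r=-Q_ty\ne0$ and all $\gamma_j>0$.

\underline{Step 3: The multipliers.}
For $i\ge1$ put $\pi_{\kappa i}=X^+_{\kappa i}$ and $\nu_{\kappa i}=\varepsilon X^-_{\kappa i}$. Put also $\pi_{\kappa0}=1-\sum_{i\ge1}\pi_{\kappa i}$ and $\nu_{\kappa0}=-\sum_{i\ge1}\nu_{\kappa i}$. Then $\pi_{\kappa i}\ge0$ and $|\nu_{\kappa i}|\le\varepsilon$ for all $i$. The barycentric coordinates of row $\kappa$ of $F_l^*$ with respect to the vertices are $\pi_{\kappa i}-a^l\nu_{\kappa i}$. Define
\[
P_l(\kappa,j)=\begin{cases}-\gamma_j\rho_\kappa a^{h-l}&\kappa\in T_j,\\-\gamma_j\rho_\kappa&\kappa\notin T_j,\end{cases}
\qquad
P_l(i,j)=-\sum_\kappa P_l(\kappa,j)\,(\pi_{\kappa i}-a^l\nu_{\kappa i}).
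\]
The second formula gives $[F_l^*,\ones]^TP_l=0$. The columns of $P_h$ and $r\gamma^T$ lie in the range of $Q_t$ and agree on the anchors, so $P_h=r\gamma^T$. This proves part 1. Part 2 holds by the first formula.

For part 3, direct substitution gives
\begin{align*}
U&:=\frac{P_l(i,j)-P_{l-1}(i,j)}{(1-a)\gamma_j}
=a^{h-l}\sum_{\kappa\in T_j}\rho_\kappa\pi_{\kappa i}+a^{l-1}\sum_{\kappa\notin T_j}\rho_\kappa\nu_{\kappa i},\\
D&:=\frac{P_{l-1}(i,j)-aP_l(i,j)}{(1-a)\gamma_j}
=\sum_{\kappa\notin T_j}\rho_\kappa\big(\pi_{\kappa i}-(1+a)a^{l-1}\nu_{\kappa i}\big)-a^h\sum_{\kappa\in T_j}\rho_\kappa\nu_{\kappa i}.
\end{align*}
We must show that $U,D>0$ when $i\ne j$.

The anchor $+$ is not in $T_j$, and $\pi_{+i}>0$ for every vertex $i$. By \eqref{eq:rho},
\[
D\ge\tfrac12\pi_{+i}-2\varepsilon(4+cCt_0).
\]
If $i\ge1$, all terms of $U$ are nonnegative. As $T_i\ne T_j$, either some $\kappa\in T_j\setminus T_i$ has $\pi_{\kappa i}>0$, or some $\kappa\in T_i\setminus T_j$ has $\nu_{\kappa i}>0$. So $U>0$. If $i=0$, we use $\pi_{-0}=1$, $\nu_{+0}=0$ and \eqref{eq:rho} to get
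\[
U\ge a^h\rho_--\varepsilon\sum_{\kappa=1}^c\rho_\kappa\ge a^h\big(\tfrac12-cC\varepsilon^2\big).
\]
One sufficiently small $\varepsilon$ makes both displayed lower bounds positive for all $h,l,i,j$. \qed

\section{Proof of Proposition~\ref{prop:shallow}}
Let $x=(1,\ldots,N)^T$. Index the neurons by $j=2,\ldots,N-1$ and put $\epsilon_j=(-1)^j$. At $\theta^*$, neuron $j$ computes $\sigma(\epsilon_j(x-j\ones))$ and has outgoing weight $\epsilon_j$, and the output bias is zero.

For $r\in\RR^N$, the function $q(\tau)=\sum_ir_i(i-\tau)_+$ is affine between consecutive integers, and $q(N)=0$. By solving a triangular system, choose $r$ with $\sum_ir_i=0$, $q(1)=1$ and, for $2\le j\le N-1$,
\[
q(j)=-\frac a{1-a}\quad(j\text{ even}),\qquad q(j)=\frac1{1-a}\quad(j\text{ odd}).
\]
Then $\ip rx=1$, and so
\[
\ip r{\sigma(x-\tau\ones)}=a+(1-a)q(\tau),\qquad\ip r{\sigma(\tau\ones-x)}=-1+(1-a)q(\tau).
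\]
Hence $\epsilon_j\ip r{\sigma(\epsilon_j(x-\tau\ones))}$ vanishes at $\tau=j$ and is at least $\mu|\tau-j|$ nearby, for some $\mu>0$.

Let $y=F_L(\theta^*)-r$, and let $\mathcal N$ be the set on which the incoming weights equal $\epsilon_j$. Write the biases on $\mathcal N$ as $-\epsilon_j\tau_j$. For $\theta\in\mathcal N$ near $\theta^*$,
\[
\Phi(\theta)-\Phi(\theta^*)\ge\frac\mu2\sum_j|\tau_j-j|+\frac12\|F_L(\theta)-F_L(\theta^*)\|^2 .
\]
Taking second differences shows that the features at $\theta^*$ are independent together with $\ones$. So $\theta^*$ is a strict local minimum on $\mathcal N$, with positive loss. Step 2 in the proof of Theorem~\ref{thm:lower} now applies with the scale factors $s_{1,j}=\epsilon_jW_1(j)$ and with $\epsilon_jW_2(j)$ in place of $W_L(j)$. It gives a bad local valley on which all $s_{1,j}$ are positive. Exchanging neurons $2$ and $3$ of $\theta^*$ preserves the loss and makes $s_{1,2}$ negative, so $\{\Phi\le\Phi(\theta^*)\}$ is disconnected. \qed

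\end{document}
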